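\documentclass[12pt,letterpaper]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cov}{Cov}

\begin{document}

\title{A Short Proof of the Validity of Permutation Testing for Monotone Trend}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Romano and Tirlea showed that the permutation test based on a studentized Mann-Kendall statistic is asymptotically valid for stationary sequences with summable $\beta$-mixing coefficients. In this paper, we give a short, self-contained proof of their theorem. Writing the two order relations in the statistic, one in time and one in value, as Fourier integrals reduces its linearization to a bound on the variance of an ordinary sum. A single lemma on sample autocovariances then gives both asymptotic normality and consistency of the studentization. The only fact we quote about dependent sequences is the covariance inequality for bounded random variables. As a result, summability of the $\alpha$-mixing coefficients is enough.
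\end{abstract}

\section{Introduction}

A standard way to look for monotone trend in a time series is to count the increasing pairs of observations and subtract the number of decreasing pairs. The resulting test, due to \cite{mann1945}, is calibrated for i.i.d.\ data, and serial dependence can distort its level at every sample size. \cite{rt} corrected this by studentizing the statistic before permuting the data. Their main result (Theorem 3.4 there) concerns the hypothesis
$$
H_0^{(g)}: \{X_n : n \in \nn\} \text{ is strictly stationary.}
$$
It states that, if there are no ties, the $\beta$-mixing coefficients are summable, and the limiting variance is positive, then the studentized statistic and its permutation distribution are both asymptotically standard Gaussian. Any truncation sequence with $b_n \to \infty$ and $b_n = o(\sqrt n)$ may be used in the variance estimate.

We give a simpler proof of this theorem. The main difficulty is to show that the statistic is close to the linear term of its decomposition in the sense of \cite{hoeffding}. The established method, due to \cite{yoshihara}, squares the remainder, sorts the resulting quadruples of indices by their gaps, and decouples their joint laws in total variation. Here the remainder is never squared. We bound it pathwise by an integral of periodograms, each of which has expectation $O(n)$, against a kernel of total mass at most $(1+\log n)^2$. This argument also gives a rate, and it does not require absolute regularity.

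In earlier work, \cite{rt} control the remainder by a total variation inequality of Yoshihara's type, treat the linear term by the triangular array theorem of \cite{neumann}, and establish consistency of the variance estimate separately. (We rely on the account in their main text, and have not seen the supplement containing the details.) \cite{dw} adapt Yoshihara's method to strongly mixing data under a continuity condition on the kernel, and \cite{giraudo} gives recent results for symmetric kernels under $\beta$-mixing. Closest to our setting, \cite{ds} study the Mann-Whitney statistic. For two samples taken from one series, they also square the remainder and use a coefficient of $\beta$ type. Their variance estimate is handled by a maximal inequality for the empirical distribution function, which costs a logarithm in the truncation sequence.

Several of our tools are borrowed. \cite{zhou} analyzes the degenerate part of a V-statistic through a Fourier representation of a smooth kernel; see also \cite{shw}. Removing an inequality constraint with the Dirichlet kernel, at the price of a logarithm, is the classical device of completing a sum; compare the bound of \cite{kp} on triangular truncation. Our proof of normality is the method of \cite{stein}, in the characteristic function form of \cite{tikhomirov} and \cite{bolthausen}. Case (ii) of Lemma \ref{lem.var} is a special case of a computation in Section 4.2 of \cite{ds}. What we add is the rounding and double Fourier argument of Theorem \ref{thm.lin}, and an arrangement in which every other estimate is elementary.

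Section \ref{sec.stat} defines the statistic and identifies its permutation distribution. Section \ref{sec.lin} contains the linearization. Section \ref{sec.lim} derives the limit theorems and ends with the main result, Theorem \ref{thm.main}. Section \ref{sec.conc} concludes.

We first fix the notions of dependence to be used. Throughout, $[n] = \{1, \dots, n\}$, the letter $i$ denotes the imaginary unit, and $\Phi$ is the standard Gaussian c.d.f.

\begin{defn}
Put $\mathcal F_m = \sigma(X_j : j \le m)$ and $\mathcal G_m = \sigma(X_j : j \ge m)$. For $k \ge 1$, the strong mixing and absolute regularity coefficients are
$$
\begin{aligned}
\alpha_X(k) &= \sup_{m} \sup_{A \in \mathcal F_m,\, B \in \mathcal G_{m+k}} |\pp(A \cap B) - \pp(A)\pp(B)| \, , \\
\beta_X(k) &= \sup_m \ee \sup_{B \in \mathcal G_{m+k}} |\pp(B \mid \mathcal F_m) - \pp(B)| \, .
\end{aligned}
$$
We set $\alpha_X(0) = 1$.
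\end{defn}

\begin{rem}
The sequence $\alpha_X$ is nonincreasing, and $2\alpha_X(k) \le \beta_X(k)$ for $k \geq 1$ \citep{bradley}. We use the following covariance inequality. If $\xi$ is $\mathcal F_m$-measurable, $\eta$ is $\mathcal G_{m+k}$-measurable, and both are complex-valued with modulus at most 1, then
\begin{equation}
|\ee[\xi\eta] - \ee[\xi]\,\ee[\eta]| \le 16\, \alpha_X(k) \, .
\label{eq.cov}
\end{equation}
For real variables this holds with constant 4 \citep{ibragimov}, and the complex case follows by taking real and imaginary parts.
\end{rem}

\section{Validity of the test for global trend}

\subsection{The studentized Mann-Kendall statistic}\label{sec.stat}

\begin{defn}\label{def.stat}
Let $n \ge 2$, and let $\hat F_n$ be the empirical c.d.f.\ of $X_1, \dots, X_n$. Let $b_n < n$ be positive integers with $b_n \to \infty$ and $b_n = o(\sqrt n)$. The Mann-Kendall statistic and its variance estimate are
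$$
\begin{aligned}
U_n &= \binom n2^{-1} \sum_{1 \le j < l \le n} \sgn(X_l - X_j) \, , \\
\hat\sigma_n^2 &= \frac49 + \frac{8}{3n} \sum_{k=1}^{b_n} \sum_{j=1}^{n-k} \bigl(1 - 2\hat F_n(X_j)\bigr)\bigl(1 - 2\hat F_n(X_{j+k})\bigr) \, .
\end{aligned}
$$
The studentized statistic is $T_n = \sqrt n\, U_n/\hat\sigma_n$, with $T_n = 0$ if $\hat\sigma_n^2 \le 0$. Its permutation distribution is
$$
\hat R_n(t) = \frac1{n!} \sum_{\pi \in S_n} I\{T_n(X_{\pi(1)}, \dots, X_{\pi(n)}) \le t\} \, .
$$
\end{defn}

The permutation distribution needs no asymptotic analysis of its own, because of a familiar property of rank tests, which is also noted in Remark 3.5 of \cite{rt}.

\begin{lem}\label{lem.perm}
If $X_1, \dots, X_n$ are distinct, then $\hat R_n$ equals the c.d.f.\ $R_n$ of $T_n$ under i.i.d.\ sampling from the uniform distribution on $(0,1)$.
\end{lem}

\begin{proof}
The statistic $T_n$ is a function of the ranks. As $\pi$ runs over $S_n$, each rank vector occurs exactly once, and for an i.i.d.\ uniform sample each has probability $1/n!$.
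\end{proof}

\subsection{Linearization of the Mann-Kendall statistic}\label{sec.lin}

From now on, $\{X_n : n \in \nn\}$ is a strictly stationary real-valued sequence, with marginal c.d.f.\ $F$, such that
\begin{equation}
\pp(X_j = X_l) = 0 \ \text{ for } j \ne l \, , \qquad \sum_{k \ge 1} \alpha_X(k) < \infty \, .
\label{eq.ass}
\end{equation}
An atom of $F$ with mass $p$ would give $0 = \pp(X_1 = X_{1+k}) \ge p^2 - \alpha_X(k)$ for all $k \geq 1$. Hence $F$ is continuous, and $Y_j = F(X_j)$ is uniform on $(0,1)$. Let
\begin{equation}
V_j = 1 - 2Y_j \, , \qquad \gamma_k = \cov(V_1, V_{1+k}) \, , \qquad \sigma^2 = \frac49 + \frac83 \sum_{k \ge 1} \gamma_k \, .
\label{eq.sigma}
\end{equation}
Then $|V_j| \le 1$, $\ee V_j = 0$ and $\gamma_0 = 1/3$, while $\sum_k |\gamma_k| < \infty$ by (\ref{eq.cov}). The letter $C$ denotes a constant, not always the same, which depends only on $\sum_k \alpha_X(k)$.

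\begin{lem}\label{lem.var}
Suppose that either
\begin{enumerate}
\item[(i)] $Z_j = f(X_j) - \ee f(X_j)$, for a Borel function $f : \rr \to \mathbb C$ with $|f| \le 1$, or
\item[(ii)] $Z_j = V_j V_{j+k} - \gamma_k$, for an integer $k \ge 0$.
\end{enumerate}
Then, for every finite $J \subset \nn$ and all complex numbers $a_j$ with $|a_j| \le 1$,
$$
\ee \Bigl| \sum_{j \in J} a_j Z_j \Bigr|^2 \le C |J| \, .
$$
\end{lem}

\begin{proof}
The left side is at most $2|J| \sum_{d \ge 0} c_d$, where $c_d = |\ee[\overline{Z_1} Z_{1+d}]|$. In case (i), $c_d \le 16\alpha_X(d)$ by (\ref{eq.cov}). In case (ii), $c_d = |\ee[Z_1 V_{1+d} V_{1+k+d}]|$, where the first and last factors have mean zero. If $d > k$, separating the first factor by (\ref{eq.cov}) gives $c_d \le 32\alpha_X(d-k)$. If $d \le k$, separating the last gives $c_d \le 32\alpha_X(d)$. In both cases $\sum_d c_d \le C$.
\end{proof}

Case (i) is all that the linearization requires.

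\begin{thm}\label{thm.lin}
Let $L_n = \dfrac{2}{\sqrt n} \displaystyle\sum_{j=1}^n \frac{n+1-2j}{n-1} V_j$. Under (\ref{eq.ass}),
$$
\ee\bigl|\sqrt n\, U_n - L_n\bigr| \le \frac{C (1 + \log n)^2}{\sqrt n} \, .
$$
\end{thm}

\begin{proof}
Put $h_{jl} = \sgn(X_l - X_j) - 2(Y_l - Y_j)$ and $H = \sum_{1 \le j \le l \le n} h_{jl}$. Since $2(Y_l - Y_j) = V_j - V_l$, we have $\sqrt n\, U_n - L_n = \sqrt n \binom n2^{-1} H$. We must therefore show that $\ee|H| \le Cn(1+\log n)^2$. Replacing $\{X_j\}$ by $\{-X_j\}$ preserves the assumptions and the mixing coefficients, and changes $Y_j$ to $1 - Y_j$ and $H$ to $-H$. So it is enough to bound $\ee \max(H, 0)$.

Write $e(x) = \exp(2\pi i x)$ and $D(\theta) = \sum_{d=0}^{n-1} e(-d\theta)$, and take integrals over $[-\frac12, \frac12]$. For $a, b \in [n]$, orthogonality and the bound $|D(\theta)| \le \min\{n, 1/(2|\theta|)\}$ give
\begin{equation}
I\{a \le b\} = \int D(\theta)\, \overline{e(a\theta)}\, e(b\theta) \dd\theta \, , \qquad \int |D(\theta)| \dd\theta \le 1 + \log n \, .
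\label{eq.dir}
\end{equation}
Let $z_\theta(a) = e(a\theta) - n^{-1}\sum_{c=1}^n e(c\theta)$. The averages of $I\{a \le b\}$ over $a$, over $b$, and over both are $b/n$, $(n+1-a)/n$, and $(n+1)/(2n)$. Centering the identity in (\ref{eq.dir}) in each variable thus yields
$$
g(a,b) := I\{a \le b\} - \frac{b-a}{n} - \frac{n+1}{2n} = \int D(\theta)\, \overline{z_\theta(a)}\, z_\theta(b) \dd\theta \, .
$$

Now round the data to $W_j = \lceil nY_j \rceil$, which is uniform on $[n]$. Since $X_j \le X_l$ implies $W_j \le W_l$, and $0 \le W_j/n - Y_j < 1/n$,
$$
h_{jl} \le 2 I\{W_j \le W_l\} - 1 - \frac{2(W_l - W_j)}{n} + \frac2n = 2g(W_j, W_l) + \frac3n \, .
$$
Sum this over $j \le l$, and use (\ref{eq.dir}) a second time, for $I\{j \le l\}$. We obtain
\begin{equation}
H \le \frac{3(n+1)}{2} + 2\iint D(\theta) D(\phi) \Bigl| \sum_{j=1}^n e(j\phi)\, z_\theta(W_j) \Bigr|^2 \dd\theta \dd\phi \, .
\label{eq.key}
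\end{equation}
As $z_\theta(W_j) = e(W_j\theta) - \ee\, e(W_j\theta)$, Lemma \ref{lem.var}(i) shows that the squared modulus has expectation at most $Cn$, for all $\theta$ and $\phi$. By the bound in (\ref{eq.dir}), $\ee\max(H,0) \le Cn(1 + \log n)^2$.
\end{proof}

\begin{rem}
Rounding creates ties, and counting them would call for information about the joint law of $(X_j, X_l)$ near the diagonal. The one-sided inequality (\ref{eq.key}) makes this unnecessary. It holds pathwise, whatever the dependence.
\end{rem}

\subsection{Asymptotic distribution and studentization}\label{sec.lim}

It remains to find the limits of $L_n$ and $\hat\sigma_n^2$. Both come from the next lemma, with the weight $w(x) = 2 - 4x$ for the former and $w(x) = 1$ for the latter.

\begin{lem}\label{lem.lag}
Let $w : [0,1] \to [-2,2]$ be continuous, and put
$$
w_j = w\Bigl(\frac{j-1}{n-1}\Bigr) \, , \qquad q_k = \frac1n \sum_{j=1}^{n-k} w_j w_{j+k} V_j V_{j+k} \, .
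$$
If $m = m_n \to \infty$ and $m = o(\sqrt n)$, then, in $L^1$,
$$
q_0 \to \gamma_0 \int_0^1 w^2 \, , \qquad \sum_{k=1}^m q_k \to \Bigl(\sum_{k \ge 1} \gamma_k\Bigr) \int_0^1 w^2 \, .
$$
\end{lem}

\begin{proof}
By Lemma \ref{lem.var}(ii), $\sum_{k=0}^m \ee|q_k - \ee q_k| \le C(m+1)/\sqrt n \to 0$. For fixed $k$, convergence of Riemann sums gives $\ee q_k \to \gamma_k \int_0^1 w^2$. Since $|\ee q_k| \le 4|\gamma_k|$, dominated convergence completes the proof.
\end{proof}

\begin{thm}\label{thm.clt}
Under (\ref{eq.ass}), $\sqrt n\, U_n \overset{d}\to N(0, \sigma^2)$.
\end{thm}

\begin{proof}
By Theorem \ref{thm.lin}, we may consider $L_n = \sum_{j=1}^n \xi_j$ instead, where $\xi_j = w_j V_j/\sqrt n$ and $w(x) = 2 - 4x$. Since $\alpha_X$ is monotone and summable, $k\alpha_X(k) \to 0$. Taking $m = \lceil \epsilon_n \sqrt n \rceil$, with $\epsilon_n \to 0$ slowly enough, we get $m \to \infty$, $m = o(\sqrt n)$ and $\sqrt n\, \alpha_X(m) \to 0$.

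Let $N_j$ be the sum of the $\xi_l$ with $l \in [n]$ and $|l - j| \le m$. Lemma \ref{lem.var}(i) gives $\ee N_j^2 \le Cm/n$. As $\int_0^1 w^2 = 4/3$, Lemma \ref{lem.lag} gives
$$
Q_n := \sum_{j=1}^n \xi_j N_j = q_0 + 2\sum_{k=1}^m q_k \to \sigma^2 \quad \text{in } L^1 \, .
$$
The characteristic function $\psi_n$ of $L_n$ satisfies $\psi_n'(t) = i\sum_j \ee[\xi_j e^{itL_n}]$. Into the $j$th term, substitute the Taylor expansion
$$
e^{itL_n} = itN_j e^{itL_n} + e^{it(L_n - N_j)} + r_j \, , \qquad |r_j| \le t^2 N_j^2/2 \, .
$$
Here $e^{it(L_n - N_j)} = AB$, where $|A| = |B| = 1$, $A$ depends on the observations before time $j - m$, and $B$ on those after time $j + m$. Two applications of (\ref{eq.cov}) give
$$
|\ee[A V_j B]| \le 16\alpha_X(m) + |\ee[V_j B]| \le 32\alpha_X(m) \, .
$$
The three terms of the expansion therefore yield
$$
|\psi_n'(t) + \sigma^2 t\, \psi_n(t)| \le |t|\, \ee|Q_n - \sigma^2| + C\sqrt n\, \alpha_X(m) + Ct^2 \frac{m}{\sqrt n} \, .
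$$
Hence the derivative of $e^{\sigma^2 t^2/2}\psi_n(t)$ tends to zero uniformly on bounded intervals. Since $\psi_n(0) = 1$, we conclude that $\psi_n(t) \to e^{-\sigma^2 t^2/2}$ for every $t$.
\end{proof}

For the variance estimate, the ranks need only be close to the $Y_j$ on average, so no maximal inequality is needed.

\begin{thm}\label{thm.var}
Under (\ref{eq.ass}), $\ee|\hat\sigma_n^2 - \sigma^2| \to 0$.
\end{thm}

\begin{proof}
Let $\tilde\sigma_n^2$ be defined as $\hat\sigma_n^2$ is, with $F$ in place of $\hat F_n$. Lemma \ref{lem.lag}, with $w = 1$ and $m = b_n$, shows that $\tilde\sigma_n^2 \to \sigma^2$ in $L^1$. All factors in the two double sums lie in $[-1,1]$, so
$$
|\hat\sigma_n^2 - \tilde\sigma_n^2| \le \frac{32}{3}\, b_n \Delta_n \, , \qquad \Delta_n = \frac1n \sum_{j=1}^n |\hat F_n(X_j) - Y_j| \, .
$$
Let $Y_{(1)} \le \dots \le Y_{(n)}$ be the order statistics of $Y_1, \dots, Y_n$, and let $G_n$ be their empirical c.d.f. As there are no ties, almost surely
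$$
\Delta_n = \frac1n \sum_{j=1}^n \Bigl| \frac jn - Y_{(j)} \Bigr| \le \frac1n + \int_0^1 |u - Y_{(\lceil nu \rceil)}| \dd u = \frac1n + \int_0^1 |G_n(t) - t| \dd t \, .
$$
The last equality is the classical observation that both integrals measure the area between the graph of $G_n$ and the diagonal. By Lemma \ref{lem.var}(i), $\ee|G_n(t) - t| \le C/\sqrt n$ for each $t$. Thus $b_n \ee\Delta_n \le Cb_n/\sqrt n \to 0$.
\end{proof}

We can now state the main result, which contains Theorem 3.4 of \cite{rt}.

\begin{thm}\label{thm.main}
Let $\{X_n : n \in \nn\}$ be strictly stationary, with $\pp(X_j = X_l) = 0$ for $j \ne l$. Assume that $\sum_k \alpha_X(k) < \infty$, as is the case whenever $\sum_k \beta_X(k) < \infty$, and that $\sigma^2$ in (\ref{eq.sigma}) is positive. For any truncation sequence $\{b_n\}$ as in Definition \ref{def.stat}, as $n \to \infty$,
\begin{enumerate}
\item[(i)] $\sqrt n\, U_n / \hat\sigma_n \overset{d}\to N(0,1)$;
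\item[(ii)] $\sup_{t \in \rr} |\hat R_n(t) - \Phi(t)| \to 0$ almost surely.
\end{enumerate}
\end{thm}

\begin{proof}
Slutsky's theorem, applied to Theorems \ref{thm.clt} and \ref{thm.var}, gives (i). An i.i.d.\ uniform sequence meets the assumptions with $\sigma^2 = 4/9$, so (i) shows that the nonrandom functions $R_n$ of Lemma \ref{lem.perm} converge to $\Phi$. The convergence is uniform because $\Phi$ is continuous. With probability one all the $X_j$ are distinct, and then $\hat R_n = R_n$ for every $n$. This proves (ii).
\end{proof}

\begin{rem}
By (ii), the permutation critical values converge to the Gaussian ones. By (i), the rejection probability of the one-sided or two-sided test then tends to the nominal level. The value given to $T_n$ when $\hat\sigma_n^2 \le 0$ is immaterial. Indeed, Theorem \ref{thm.var} shows that the probability of this event tends to zero and, when applied to i.i.d.\ data, that the fraction of permutations for which it occurs does too.
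\end{rem}

\begin{rem}
The weakest conditions given for the central limit theorem by \citet[Remark 3.2]{rt} are $\sum_k \alpha_X(k) < \infty$ together with $\sum_{k \le n} k\beta_X(k) = o(n)$. Theorem \ref{thm.clt} removes the second. Summability of $\alpha_X$ does not imply it, since there are stationary Markov chains with geometrically decaying $\alpha_X$ that are not absolutely regular; see the references in Section 1 of \cite{dkmw}.
\end{rem}

\section{Conclusions}\label{sec.conc}

The asymptotic validity of the studentized Mann-Kendall permutation test follows from the covariance inequality (\ref{eq.cov}) by a few direct computations. The pathwise bound (\ref{eq.key}) replaces both the decoupling of joint laws and the four-index expansion of the remainder. The autocovariance lemma, which studentization requires in any case, also identifies the limiting variance and drives the proof of normality, so no central limit theorem is quoted, even for independent data. The limit of the permutation distribution is the i.i.d.\ case of the same result. The argument keeps the full range $b_n = o(\sqrt n)$ of truncation sequences, and extends the guarantee for the test from summable $\beta$-mixing to summable $\alpha$-mixing coefficients.

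\begin{thebibliography}{}

\bibitem[Bolthausen, 1982]{bolthausen}
Bolthausen, E. (1982).
\newblock On the central limit theorem for stationary mixing random fields.
\newblock {\em The Annals of Probability}, 10(4):1047--1050.

\bibitem[Bradley, 2005]{bradley}
Bradley, R.~C. (2005).
\newblock Basic properties of strong mixing conditions. A survey and some open questions.
\newblock {\em Probability Surveys}, 2:107--144.

\bibitem[Dedecker et~al., 2026]{dkmw}
Dedecker, J., Kroll, M., Merlev\`ede, F., and Wendler, M. (2026).
\newblock The empirical process of strongly mixing data.
\newblock arXiv:2612.26461.

\bibitem[Dedecker and Sauli\`ere, 2016]{ds}
Dedecker, J. and Sauli\`ere, G. (2016).
\newblock The Mann-Whitney U-statistic for $\alpha$-dependent sequences.
\newblock arXiv:1611.06828.

\bibitem[Dehling and Wendler, 2010]{dw}
Dehling, H. and Wendler, M. (2010).
\newblock Central limit theorem and the bootstrap for U-statistics of strongly mixing data.
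\newblock {\em Journal of Multivariate Analysis}, 101(1):126--137.

\bibitem[Giraudo, 2026]{giraudo}
Giraudo, D. (2026).
\newblock Functional central limit theorems for U-statistics of beta-mixing data.
\newblock arXiv:2605.30999.

\bibitem[Hoeffding, 1948]{hoeffding}
Hoeffding, W. (1948).
\newblock A class of statistics with asymptotically normal distribution.
\newblock {\em The Annals of Mathematical Statistics}, 19(3):293--325.

\bibitem[Ibragimov, 1962]{ibragimov}
Ibragimov, I.~A. (1962).
\newblock Some limit theorems for stationary processes.
\newblock {\em Theory of Probability \& Its Applications}, 7(4):349--382.

\bibitem[Kwapie\'n and Pe{\l}czy\'nski, 1970]{kp}
Kwapie\'n, S. and Pe{\l}czy\'nski, A. (1970).
\newblock The main triangle projection in matrix spaces and its applications.
\newblock {\em Studia Mathematica}, 34:43--68.

\bibitem[Mann, 1945]{mann1945}
Mann, H.~B. (1945).
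\newblock Nonparametric tests against trend.
\newblock {\em Econometrica}, 13(3):245--259.

\bibitem[Neumann, 2013]{neumann}
Neumann, M.~H. (2013).
\newblock A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics.
\newblock {\em ESAIM: Probability and Statistics}, 17:120--134.

\bibitem[Romano and Tirlea, 2024]{rt}
Romano, J.~P. and Tirlea, M.~A. (2024).
\newblock Permutation testing for monotone trend.
\newblock arXiv:2404.06239.

\bibitem[Shen et~al., 2020]{shw}
Shen, Y., Han, F., and Witten, D. (2020).
\newblock Exponential inequalities for dependent V-statistics via random Fourier features.
\newblock arXiv:2001.01297.

\bibitem[Stein, 1972]{stein}
Stein, C. (1972).
\newblock A bound for the error in the normal approximation to the distribution of a sum of dependent random variables.
\newblock In {\em Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, volume~2, pages 583--602.

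\bibitem[Tikhomirov, 1980]{tikhomirov}
Tikhomirov, A.~N. (1980).
\newblock On the convergence rate in the central limit theorem for weakly dependent random variables.
\newblock {\em Theory of Probability \& Its Applications}, 25(4):790--809.

\bibitem[Yoshihara, 1976]{yoshihara}
Yoshihara, K. (1976).
\newblock Limiting behavior of U-statistics for stationary, absolutely regular processes.
\newblock {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 35:237--252.

\bibitem[Zhou, 2014]{zhou}
Zhou, Z. (2014).
\newblock Inference of weighted V-statistics for nonstationary time series and its applications.
\newblock {\em The Annals of Statistics}, 42(1):87--114.

\end{thebibliography}

\end{document}
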